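# Where RoPE Frays: The Length Cliff of a Max-Margin Retrieval Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Models with Rotary Positional Embedding (RoPE) break down soon after their training length $L$, even when their slowest channels have barely turned. We prove that margin maximization produces such a cliff in a single attention head. The head has a free query or key vector for each token type, and must retrieve by content, falling back on a sink token when nothing matches. Suppose all $d$ channels rotate, with distinct frequencies in $(0,\pi)$. Then every KKT point of the margin problem whose mean squared vector norm exceeds a threshold fails on some input of length at most $L+2d$. The threshold depends on the frequencies, but not on the task or on $L$. On associative recall with a large enough vocabulary, this applies to every run of gradient flow that fits the data, even when heads that work at far greater lengths exist.

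We also give the exact criterion for avoiding failure when at least three channels do not rotate. If the origin lies in the convex hull of the rotations seen in training, every KKT point has positive margin at all lengths. Otherwise every minimum-norm head fails on recall with a large enough vocabulary. The failure results are worst-case over inputs, and their thresholds are very large.

## 1 Introduction

An attention head retrieves information by comparing a query with the keys of earlier tokens. In most language models the comparison passes through RoPE (Su et al., 2021), which turns pairs of channels by angles proportional to token distance. These models degrade abruptly on inputs longer than those seen in training.

Wertheimer et al. (2026) trace the degradation to the sink token, which absorbs attention when no key is relevant. They observe that typical keys and queries have negative dot products, while the sink sits near zero. Long inputs disperse the key and query clouds, and the sink stops working. They propose two criteria for a remedy: some separation between the clouds must survive rotation, and rotation must finish acting within the training length. Their method, RoPE-ID, rotates only some channels and rotates them quickly.

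This account leaves two questions. First, why does failure come at the training length? A head could keep its content in the slowest channels and work far beyond $L$, so the answer must involve what training selects. Second, what exact condition on the frequencies makes training select a head that generalizes?

We answer both for one head on retrieval tasks that depend only on content, treating queries and keys as free parameters.

- **The geometry is forced (Theorem 1).** Take any fully rotary head that solves large-vocabulary recall at a length above $2d$. For most queries the baseline logit is negative, the match is nearly orthogonal, and the sink logit is negligible beside the baseline.
- **Training creates a cliff (Theorem 2).** Every fully rotary KKT point of large enough norm fails within $2d$ tokens of its training length, on any task. This is our main result. Raising the RoPE base changes the norm threshold, but not the $2d$.
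- **The remedy has an exact criterion (Theorem 3).** With at least three RoPE-free channels, minimum-norm heads generalize on all tasks they can fit if and only if the origin lies in the convex hull of the training rotations.

The cliff has a short explanation. A head that survives $2d$ extra tokens can be smoothed into one that tolerates small relative errors. That tolerance lets us shrink the magnitude of every coordinate by a power. When the head is large, the shrinking saves more norm than the smoothing costs.

## 2 Background and Related Work

**Position Encoding.** We write a query or key as an element of $\mathbb R^r\times\mathbb C^m$. There are $r\ge0$ RoPE-free channels and $m\ge1$ rotary planes, so $d=r+2m$. The frequencies $\Theta=(\theta_1,\dots,\theta_m)$ are distinct and lie in $(0,\pi)$. The logit between query $q_a$ and key $k_b$ at distance $t$ is

$$f_{ab}(t)=q_a^\circ\cdot k_b^\circ+\operatorname{Re}\sum_{j=1}^m q_{aj}\overline{k_{bj}}\,e^{i\theta_jt},$$

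where $^\circ$ marks the RoPE-free part. Standard RoPE has $r=0$ and geometric frequencies.

**Context Length Extension.** Existing methods rescale frequencies (Chen et al., 2023; Peng et al., 2024), change the base (Liu et al., 2024), or stop rotating slow channels (Barbero et al., 2025; Chen et al., 2024). Barbero et al. (2025), Men et al. (2024) and Wu et al. (2026) give conditions under which rotation eventually disrupts content preferences. Their bounds concern given or random vectors, rather than those selected by training.

Tarzanagh et al. (2023) relate attention training to margin maximization. Singh et al. (2026) use this view for fixed-offset RoPE heads, and Han et al. (2026) distinguish the existence of a generalizing positional kernel from its selection. Vasylenko et al. (2026) find empirically that longer training and weight decay hurt extrapolation. We know of no earlier theorem that places the failure of a trained RoPE head within an additive $O(d)$ of its training length.

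**Sink Tokens** were identified by Xiao et al. (2024). Ran-Milo (2026) proves that softmax transformers need them on certain trigger tasks, and Súkeník et al. (2026) compare them with diagonal attention. We take the sink as given and ask how long it keeps working.

## 3 Analysis

We set up the task, then study full RoPE. All proofs are in the Appendix.

### 3.1 Retrieval with a Sink

A **task** is a finite matrix $y\in\{\pm1\}^{\mathcal A\times\mathcal B}$ with a $-1$ in every row. Key type $b$ is relevant to query type $a$ when $y_{ab}=1$. **Recall** on $V\ge2$ types is the task with $\mathcal A=\mathcal B=\{1,\dots,V\}$ in which only $a$ is relevant to $a$.

A prompt of length $n$ has the sink $\star$ at position $0$, keys at positions $1,\dots,n$, and a query issued from position $n$. At most one key is relevant. The target is that key if it exists, and the sink otherwise.

A **head** $w$ consists of the vectors $q_a$, $k_b$ and $k_\star$. They are free parameters, as with one-hot embeddings or the unconstrained features model of Mixon et al. (2020). The **energy** $E(w)$ is their mean squared norm. The **margin** at length $\ell$ is

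$$\gamma_\ell(w)=\min_{a,b}\ \min_{0\le t<n\le\ell}\ y_{ab}\big(f_{ab}(t)-f_{a\star}(n)\big).$$

If $\gamma_n>0$, the target of every length-$n$ prompt has attention weight at least $1/(1+ne^{-\gamma_n})$. So if the margin is bounded away from zero over all lengths, scaling logits by a multiple of $\log n$ keeps this weight near one.

The head **fails by length $\ell$** if $\gamma_\ell<0$. Then an irrelevant key beats the sink, or a relevant key loses to it. On some prompt the target has weight at most $e^{\gamma_\ell}$, and no temperature repairs the order.

The margin problem at training length $L$ is

$$\min_w\ \tfrac12|w|^2\quad\text{subject to}\quad y_{ab}\big(f_{ab}(t)-f_{a\star}(n)\big)\ge1\quad\text{for all }a,b\text{ and }0\le t<n\le L. \tag{1}$$

A head **fits** if it is feasible, and $E_L^*$ is the least energy of such a head. A head is **$C$-optimal** if it fits with energy at most $CE_L^*$. It is **trained** if it is a KKT point of (1). Every local minimizer is trained.

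The name comes from gradient flow. Take as loss the odds against the target, summed over all prompts of length at most $L$. If this loss ever falls below $1$, every limit direction of gradient flow is that of a trained head (Lyu and Li, 2020; see A.1).

One constant governs our estimates. For $v=(c,z,z')\in\mathbb R\times\mathbb C^m\times\mathbb C^m$, let $\|v\|$ be the sum of the moduli of its entries, and put

$$F[v](t,n)=c+\operatorname{Re}\sum_j z_je^{i\theta_jt}-\operatorname{Re}\sum_j z'_je^{i\theta_jn}.$$

Every gap $f_{ab}(t)-f_{a\star}(n)$ has this form. Throughout, $I$ and $J$ are independent and uniform on $\{0,\dots,2m\}$ and $\{2m,\dots,4m\}$, respectively.

**Lemma 1.** *There is $\eta=\eta(\Theta)\in(0,1]$ such that $\mathbb E\,|F[v](t+I,n+J)|\ge\eta\|v\|$ for all $v,t,n$.*

### 3.2 Key/Query Geometry

Without RoPE, adding one vector to all keys leaves attention unchanged, so the sign of a logit means nothing. Full RoPE removes this freedom. Define the baseline of query $a$ on recall as

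$$\beta_a=\frac1{VL}\sum_{b=1}^V\sum_{t=0}^{L-1}f_{ab}(t).$$

This is its dot product with the centroid of the rotated key cloud.

**Theorem 1.** *Let $r=0$, $L>2d$, $\varepsilon\in(0,1)$ and $V\ge V_0(\Theta,\varepsilon)$. In every head with $\gamma_L>0$ on recall, all but $\varepsilon V$ queries $a$ satisfy, for every $t$,*

$$\beta_a<0,\qquad |f_{aa}(t)|+|f_{a\star}(t)|\le\varepsilon|\beta_a|,\qquad |f_{aa}(t)|\le\varepsilon|q_a||k_a|.$$

These are the dot products depicted in Figure 1 of Wertheimer et al. (2026), obtained here with no assumption about training. The theorem does not say that the clusters are tight.

### 3.3 The Impact of Training on Sink Tokens

Wertheimer et al. (2026) use dispersal of the key cloud as a symptom of failure. In a trained head, dispersal bounds the margin directly.

**Lemma 2.** *Let $w$ be trained, with any $r\ge0$. Let $p_j$ be the share of the total squared key norm, sink included, that lies in plane $j$. Let $p_0$ be the RoPE-free share. For every integer $h\ge0$,*

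$$\gamma_{L+h}(w)\le p_0+\sum_{j=1}^m p_j\cos(h\theta_j).$$

This holds at every energy, but it allows a head that uses only slow planes to survive for a long time. Our main theorem rules that out at large energy.

**Theorem 2.** *Let $r=0$, and let the task and $L$ be arbitrary. Put $E_0=m(ed)^{1/\eta}$ and $\sigma=\log(1+\eta/2)/\log d$.*

*(a) Every trained head of energy $E>E_0$ fails by length $L+2d$. More precisely,*

$$\gamma_{L+2d}\le-\frac{\eta}{2\log(ed)}\,\log\frac E{E_0}.$$

*(b) If a head of energy $E$ fits and does not fail by length $L+2d$, then*

$$E_L^*\le\frac{2m}{\eta}\Big(\frac Em\Big)^{1-\sigma}.$$

*In particular, every $C$-optimal head of energy above $m(2C/\eta)^{1/\sigma}$ fails by length $L+2d$.*

Part (a) needs no global optimality, although (1) is not convex. Part (b) shows that the cliff does not depend on exact stationarity: surviving $2d$ more tokens requires energy of order at least $(E_L^*)^{1/(1-\sigma)}$.

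Large vocabularies force large energy, which gives the following.

**Corollary 1.** *Let $r=0$ and $V>2(1+6E_0)^d$. Run gradient flow on recall from any initialization, and suppose the loss falls below $1$. Then the training loss tends to $0$, and the smallest target weight over prompts of length at most $L+2d$ also tends to $0$.*

*On the other hand, if three frequencies are below $\pi/\ell$, then for every $V$ some head has $\gamma_\ell>0$ on recall.*

With a large base we can take $\ell$ far above $L$. The architecture can then extrapolate, but training selects a head that does not.

## 4 Method

We now make the second criterion of Wertheimer et al. (2026) exact. Say that the rotary planes **merge** by length $\ell$ if

$$0\in\operatorname{conv}\big\{(e^{i\theta_1t},\dots,e^{i\theta_mt}):\ 0\le t<\ell\big\}. \tag{2}$$

By convex separation, (2) says that no query and key can keep a negative rotary dot product at all distances below $\ell$. Let $L_*$ be the least such $\ell$. It is always finite (A.1).

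**Theorem 3.**

*(a) Let $L\ge L_*$. On every task, every trained head has all rotary coordinates equal to zero and has $\gamma_\ell\ge1$ for all $\ell$. If $r=0$, no head fits.*

*(b) Let $L<L_*$, $r\ge3$ and $C\ge1$. For all sufficiently large $V$, every $C$-optimal head for recall fails by length $L_*$. Yet some head has $\gamma_\ell\ge1$ for all $\ell$.*

*(c) Let two frequencies $\theta',\theta''$ be below $\pi/L$, and let $r\ge0$ and $C\ge1$. For all sufficiently large $V$, every $C$-optimal head for recall fails by length*

$$L+\lceil\pi/\theta'\rceil+\lceil\pi/\theta''\rceil+4m.$$

*The thresholds on $V$ depend on $\Theta$, $r$, $L$ and $C$.*

For $r\ge3$, parts (a) and (b) give the equivalence stated in the introduction. RoPE-free channels are not enough by themselves. Any rotary direction that keeps its sign during training offers cheap extra capacity, and a minimum-norm head comes to depend on it.

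Part (c) places this failure near the training length. Take a geometric schedule of ratio $\rho>1$, with at least one frequency above $\pi/L$ and two below. Choosing the two fastest frequencies below $\pi/L$ gives failure by length $(1+\rho+\rho^2)L+4m+2$.

### 4.1 Implementation

Condition (2) at $\ell=L$ is a linear feasibility problem with $L$ variables and $2m+1$ equations. It can be checked before training.

It holds whenever every plane makes a whole number of turns in $L$ steps, since uniform weights then give $0$. So a RoPE-ID schedule can be made to satisfy it by rounding each frequency to a nonzero multiple of $2\pi/L$. Rounding may repeat a frequency, but the proof of Theorem 3(a) does not use distinctness. Wang et al. (2024) use a related rounding, to integer wavelengths.

No fixed lower bound on the number of turns per plane implies (2). Kozma and Oravecz (2006) show that a real trigonometric polynomial of period $P$ with harmonics $N,\dots,N+K$ can be positive on any interval shorter than $P(K+1)/(2N+K)$. Take $K=N$ and $P=3L$ with $L$ large. Then every plane makes at least $N/3$ turns, yet the planes have not merged.

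## 5 Results

Table 1 sets the theorems beside the four pretraining schedules of Wertheimer et al. (2026).

**Table 1.** Proved behavior of one head, with the published RULER scores of the analogous 1B models trained at length 4k. The RoPE-ID scores include temperature scaling.

| Assumption | Proved behavior | Analogue | 4k | 8k |
|---|---|---|---|---|
| $r=0$, $L<L_*$ | Trained heads of large energy fail by $L+2d$ | RoPE | 39.72 | 0.01 |
| $r=0$, $L\ge L_*$ | No head fits | High frequency | 16.04 | 7.60 |
| $r\ge3$, geometric as in §4 | Near-optimal heads for large recall fail by $O(\rho^2L+m)$ | HalfRoPE | 43.07 | 0.14 |
| $r>0$, $L\ge L_*$ | Trained heads keep their margin at all lengths | RoPE-ID | 39.15 | 35.64 |

The agreement is qualitative. We ran no experiments, and the published high-frequency schedules need not satisfy (2) exactly.

## 6 Discussion

For a content-retrieval head, the norm-minimizing bias of training is enough to cause length failure. On hard tasks with full RoPE, it leaves fewer than $2d$ tokens of extrapolation. When the rotary planes merge during training, the same bias removes them and gives a positive margin at every length.

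The results have four main limits.

1. The constant $\eta$ is tiny for realistic schedules, so our thresholds are far beyond practical norms and vocabularies. Only Lemma 2 and Theorem 3(a) are informative at every scale.
2. Failure means that some prompt is answered wrongly. We do not bound how common such prompts are.
3. Theorem 3(b,c) concerns near-optimal heads, not all limits of gradient flow. Corollary 1 assumes that the flow fits the data.
4. We treat one head whose vectors and task do not depend on position. Deep models, and heads that need both position and content, remain open.

## A Appendix

### A.1 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and use the real inner product on complex coordinates. Put

$$c_{ab}=q_a^\circ\cdot(k_b^\circ-k_\star^\circ),\qquad z_{ab}=(q_{aj}\overline{k_{bj}})_{j\le m},\qquad v_{ab}=(c_{ab},z_{ab},z_{a\star}).$$

Then $f_{ab}(t)-f_{a\star}(n)=F[v_{ab}](t,n)$. Since $|F[v]|\le\|v\|$, a head that fits has $\|v_{ab}\|\ge1$.

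A $\delta$-separated subset of a ball of radius $R$ in $\mathbb R^d$ has at most $(1+2R/\delta)^d$ points. The same number of balls of radius $\delta$ suffices to cover the ball.

**KKT conditions.** For a constraint $\xi=(a,b,t,n)$ of (1), put $M_\xi=y_{ab}F[v_{ab}](t,n)$. A trained head is feasible and satisfies

$$w=\sum_\xi\lambda_\xi\nabla M_\xi(w),\qquad\lambda_\xi\ge0,\qquad M_\xi=1\text{ whenever }\lambda_\xi>0. \tag{3}$$

Local minimizers satisfy (3), because $\langle\nabla M_\xi,w\rangle=2M_\xi>0$ gives the Mangasarian–Fromovitz constraint qualification.

Write $w=(Q,K)$, with the sink included in $K$, and put $\Lambda=\sum_\xi\lambda_\xi$. Since $M_\xi$ is linear in $K$, every other choice of keys $K'$ satisfies

$$\langle K,K'\rangle=\sum_\xi\lambda_\xi M_\xi(Q,K'). \tag{4}$$

Taking $K'=K$ gives $|K|^2=\Lambda$. In the same way $|Q|^2=\Lambda$, so $|w|^2=2\Lambda>0$.

**Gradient flow.** We use Theorems 4.3 and 4.4 of Lyu and Li (2020) in the following form. Let $g_1,\dots,g_N$ be smooth and homogeneous of degree two, and let $w$ follow gradient flow on $\sum_l e^{-g_l(w)}$. If the loss is ever below $1$, then it tends to $0$ and $|w|\to\infty$. Moreover, every limit point of $w/|w|$ is a positive multiple of a KKT point for minimizing $\frac12|w|^2$ subject to all $g_l\ge1$.

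Our loss has this form, with one term for each prompt and each non-target position. Every $M_\xi$ occurs among the $g_l$, since any prompt can be filled with irrelevant keys. The remaining $g_l$ compare a relevant key with an irrelevant one and have the form $M_\xi+M_{\xi'}$. They are at least $2$ on the feasible set, so their multipliers vanish. The KKT points are therefore those of (1).

**Averaging over shifts.** Let $S,S'$ be random integers. Multiply coordinate $j$ of each ordinary key by $\mathbb Ee^{-i\theta_jS}$, and coordinate $j$ of the sink by $\mathbb Ee^{-i\theta_jS'}$. The resulting head has gaps

$$\mathbb E\,F[v_{ab}](t+S,n+S'),$$

and no coordinate has grown in modulus. We call it the $(S,S')$-average. Note that $t<n\le L$ implies $t+I<n+J\le L+4m$.

**Merging.** Condition (2) says that some random $U\in\{0,\dots,\ell-1\}$ has $\mathbb Ee^{i\theta_jU}=0$ for all $j$. For a single frequency $\theta$, the points $e^{i\theta t}$ with $0\le t\le\lceil\pi/\theta\rceil$ sweep an angle of at least $\pi$ in steps smaller than $\pi$. They lie in no open half-plane through the origin, so such a $U$ exists on this range. Adding independent variables, one for each plane, gives

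$$L_*\le1+\sum_j\lceil\pi/\theta_j\rceil.$$

This is a discrete form of the sum-of-half-wavelengths bound of Kozma and Oravecz (2006).

*Proof of Lemma 1.* Changing $(t,n)$ only rotates the entries of $v$, so we may take $t=n=0$. The map $v\mapsto\mathbb E|F[v](I,J)|$ is a seminorm bounded by $\|v\|$.

Suppose it vanishes at $v$. Then $\operatorname{Re}\sum_jz_je^{i\theta_jt}$ is constant on $2m+1$ consecutive integers. The $2m+1$ numbers $1,e^{\pm i\theta_j}$ are distinct, so the Vandermonde determinant gives $z=0$. Likewise $z'=0$, and then $c=0$. The seminorm is thus a norm, and we let $\eta$ be its minimum on $\|v\|=1$. ∎

**Lemma 3.** *If $\gamma_{4m+1}\ge0$ on recall, then for $a\ne b$,*

$$\eta\big(\|v_{aa}\|+\|v_{ab}\|\big)\le\|v_{aa}-v_{ab}\|\le|q_a|\,|k_a-k_b|.$$

*Proof.* At the point $(I,1+J)$ we have $F[v_{aa}]\ge0\ge F[v_{ab}]$. By Lemma 1, the left side is at most $\mathbb EF[v_{aa}-v_{ab}](I,1+J)$, which is at most $\|v_{aa}-v_{ab}\|$. The sink cancels in this difference, and Cauchy–Schwarz gives the second inequality. ∎

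**Lemma 4.** *A real matrix of rank at most $r$ with entries in $[-M,M]$ can be written as $(x_a\cdot x'_b)$, with vectors in $\mathbb R^r$ of squared norm at most $rM$. Consequently, if a head has $\gamma_L\ge\gamma>0$ and all $\|v_{ab}\|\le M$, then $E_L^*\le dM/\gamma$.*

*Proof.* This is the usual Auerbach argument. Among the rows, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Let $x_a$ be the coefficient vector of row $a$ multiplied by $\sqrt M$. Let $x'_b$ be column $b$ of the basis rows divided by $\sqrt M$.

For the second claim, factor $(c_{ab})$ in this way and set $k_\star^\circ=0$. In each plane, $\max_a|q_{aj}|\cdot\max_b|k_{bj}|\le M$, with the sink included. Rescale queries and keys inversely so that both maxima are at most $\sqrt M$, or set both to zero if the product is zero. The gaps are unchanged, and every vector has squared norm at most $(r+m)M\le dM$. Finally multiply the head by $\gamma^{-1/2}$. ∎

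On recall, call a type $a$ **typical** if $|q_a|,|k_a|\le R:=\sqrt{6E}$. The total squared norm is $(2V+1)E\le3VE$, so at least $V/2$ types are typical.

### A.2 Key/Query Geometry

*Proof of Theorem 1.*

**Baseline and sink.** Put $\mu_j=V^{-1}\sum_{b=1}^V|k_{bj}|$ and

$$P_a=\sum_j|q_{aj}|\mu_j=\frac1V\sum_{b=1}^V\|z_{ab}\|.$$

Let $\kappa_b=(k_{bj}/\mu_j)_j$, with $0/0=0$. The mean of $|\kappa_b|$ is at most $m$, so at most $\varepsilon V/2$ types have $|\kappa_a|>2m/\varepsilon$. Discard them.

Put $\delta=\varepsilon\eta^2/8$. Among the remaining types, at most $(1+4m/(\varepsilon\delta))^d$ have no $b\ne a$ with $|\kappa_a-\kappa_b|\le\delta$. Discard these too. Each surviving $a$ has some $b\neq a$ with $\|v_{aa}-v_{ab}\|\le\delta P_a$. Lemma 3 then gives

$$0<\|v_{aa}\|\le\varepsilon\eta P_a/8.$$

For $b\ne a$ and $0\le t<L$ we have $f_{ab}(t)<f_{a\star}(L)\le\|v_{aa}\|$. Also $f_{aa}(t)\le\|v_{aa}\|$. Hence, for all $b$ and $0\le t<L$,

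$$f_{ab}(t)\le-|f_{ab}(t)|+2\|v_{aa}\|.$$

Disjoint blocks of $2m+1$ consecutive distances cover at least half of $\{0,\dots,L-1\}$. By Lemma 1 applied to $(0,z_{ab},0)$, the mean of $|f_{ab}|$ on each block is at least $\eta\|z_{ab}\|$. Therefore

$$\beta_a\le-\eta P_a/2+2\|v_{aa}\|\le-\eta P_a/4.$$

Since $|f_{aa}(t)|+|f_{a\star}(t)|\le\|v_{aa}\|$ for every $t$, the first two claims hold for $a$.

**Orthogonality.** Call $a$ aligned if $\|z_{aa}\|>\varepsilon|q_a||k_a|$. For such $a$, put $\phi=f_{aa}/(|q_a||k_a|)$. Let $\phi_-$ and $\phi_+$ be its minimum and maximum on $\{0,\dots,L-1\}$. Lemma 1 applied to $\phi-\phi_-$ gives $\phi_+-\phi_-\ge\eta\varepsilon$.

Suppose another aligned type $b$ has its unit query and unit key each within $\delta'=\eta\varepsilon/4$ of those of $a$. The four normalized logits between $a$ and $b$ are then within $2\delta'$ of $\phi$. For all $t,t'<L$ we have $f_{aa}(t)>f_{a\star}(L)>f_{ab}(t')$, and the same holds with $a$ and $b$ exchanged. So

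$$|k_a|(\phi_-+2\delta')>|k_b|(\phi_+-2\delta'),\qquad|k_b|(\phi_-+2\delta')>|k_a|(\phi_+-2\delta').$$

Adding these gives $\phi_+-\phi_-<4\delta'=\eta\varepsilon$, a contradiction.

By packing in $\mathbb R^{2d}$, the number of aligned types is bounded in terms of $\Theta$ and $\varepsilon$. The third claim holds for all other types. In total we have excluded at most $\varepsilon V/2+O_{\Theta,\varepsilon}(1)$ types. ∎

### A.3 The Cliff

*Proof of Lemma 2.* In (4), let $K'$ be the keys of the $(h,h)$-average. The left side equals $\Lambda\big(p_0+\sum_jp_j\cos h\theta_j\big)$. Each $M_\xi(Q,K')$ is a signed gap at $(t+h,n+h)$, so the right side is at least $\Lambda\gamma_{L+h}$. ∎

*Proof of Theorem 2(a).* Here $2d=4m$. Put $\Gamma=\max(0,-\gamma_{L+2d})$, and write $v_\xi=v_{ab}$ for $\xi=(a,b,t,n)$. We test (3) against two directions.

**The averaging direction.** Let $K'$ be the keys of the $(I,J)$-average. Any number $X\ge-\Gamma$ satisfies $X\ge|X|-2\Gamma$. So Lemma 1 gives

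$$M_\xi(Q,K')=\mathbb E\big[y_{ab}F[v_\xi](t+I,n+J)\big]\ge\eta\|v_\xi\|-2\Gamma.$$

Since $\langle K,K'\rangle\le|K|^2=\Lambda$, equation (4) yields

$$\sum_\xi\lambda_\xi\|v_\xi\|\le\frac{(1+2\Gamma)\Lambda}{\eta}. \tag{5}$$

**The power direction.** Let $u$ be obtained from $w$ by replacing each complex coordinate $\omega$ with $\omega\log|\omega|$, where $0\log0=0$. The derivative of a product $z=q_{aj}\overline{k_{bj}}$ in the direction $u$ is $z\log|z|$. Thus

$$\langle\nabla M_\xi,u\rangle=y_{ab}F[v_\xi^\sharp](t,n),$$

where $v^\sharp$ replaces each entry $z$ of $v$ with $z\log|z|$.

Write $v^\sharp=(\log\|v\|)\,v+v'$, so that $v'$ has entries $z\log(|z|/\|v\|)$. Since $c=0$, the numbers $|z|/\|v\|$ form a probability vector with $d$ entries. Its entropy is at most $\log d$, so $\|v'\|\le\|v\|\log d$. When $\lambda_\xi>0$ we have $M_\xi=1$, and hence

$$\langle\nabla M_\xi,u\rangle\le\log\|v_\xi\|+\|v_\xi\|\log d\le\|v_\xi\|\log(ed).$$

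Combining this with (3) and (5),

$$\sum_\omega|\omega|^2\log|\omega|=\langle w,u\rangle\le\frac{(1+2\Gamma)\Lambda\log(ed)}{\eta}. \tag{6}$$

**Bounding the energy.** The mean of $|\omega|^2$ over all complex coordinates is $E/m$. By convexity of $x\log x$, the left side of (6) is at least $\frac12|w|^2\log(E/m)=\Lambda\log(E/m)$. Therefore

$$1+2\Gamma\ge\frac{\eta\log(E/m)}{\log(ed)}=1+\frac{\eta\log(E/E_0)}{\log(ed)}.$$

For $E>E_0$ this forces $\Gamma>0$. So $\gamma_{L+2d}=-\Gamma$, and the stated bound follows. ∎

*Proof of Theorem 2(b).* Note that $0<\sigma<1$. Replace each nonzero coordinate $\omega$ of the head with $\omega|\omega|^{-\sigma}$. Each nonzero entry $z$ of $v=v_{ab}$ becomes $z|z|^{-\sigma}$. Call the new vector $\hat v$.

Let $x_1,\dots,x_d$ be the numbers $|z|/\|v\|$. By concavity,

$$\big\|\,\|v\|^\sigma\hat v-v\,\big\|=\|v\|\sum_l\big(x_l^{1-\sigma}-x_l\big)\le\|v\|(d^\sigma-1)=\frac\eta2\|v\|.$$

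Since $\gamma_{L+2d}\ge0$, Lemma 1 gives $\mathbb E\big[y_{ab}F[v](t+I,n+J)\big]\ge\eta\|v\|$ for $0\le t<n\le L$. It follows that

$$\mathbb E\big[y_{ab}F[\hat v](t+I,n+J)\big]\ge\frac\eta2\|v\|^{1-\sigma}\ge\frac\eta2.$$

So the $(I,J)$-average of the new head, multiplied by $\sqrt{2/\eta}$, fits. By Jensen's inequality its energy is at most $(2m/\eta)(E/m)^{1-\sigma}$. If also $E\le CE_L^*$, then $(E/m)^\sigma\le2C/\eta$. ∎

*Proof of Corollary 1.* A head that fits recall has $f_{aa}(0)-f_{ab}(0)\ge2$ for $a\ne b$. Its typical keys are therefore $2/R$-separated in a ball of radius $R$. This gives $V/2\le(1+6E)^d$, so $E>E_0$.

By Theorem 2(a), $\gamma_{L+2d}$ is negative at every limit point of $w/|w|$. These points form a compact set, and $\gamma_{L+2d}$ is continuous and homogeneous of degree two. Since $|w|\to\infty$, we get $\gamma_{L+2d}(w)\to-\infty$ along the flow. This proves the first claim.

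For the second, a frequency $\theta<\pi/\ell$ makes $\cos(\theta(t-\ell/2))$ positive for $0\le t<\ell$. After scaling, the three planes give sinusoids $g_1,g_2,g_3$ with values in some interval $[1,G]$ on this range. Put $D=8G^2$ and $k_\star=0$, and take

$$f_{ab}(t)=g_1(t)-\frac{D^{b-a}g_2(t)+D^{a-b}g_3(t)}{4G}.$$

Each coefficient is a function of $a$ times a function of $b$, so these logits come from a head. They are at least $1/2$ when $a=b$ and at most $-G$ otherwise. ∎

### A.4 The Criterion

*Proof of Theorem 3(a).* Take $U\in\{0,\dots,L-1\}$ with $\mathbb Ee^{i\theta_jU}=0$ for all $j$. Every head that fits satisfies

$$y_{ab}c_{ab}=\mathbb E\big[y_{ab}F[v_{ab}](U,U+1)\big]\ge1.$$

This is impossible if $r=0$.

Now let $u$ be the rotary part of a trained head. The rotary part of $M_\xi$ is $M_\xi-y_{ab}c_{ab}$, and it is homogeneous of degree two in $u$. So (3) gives

$$|u|^2=\langle w,u\rangle=2\sum_\xi\lambda_\xi(1-y_{ab}c_{ab})\le0.$$

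Hence $u=0$. Every signed gap, at every length, then equals $y_{ab}c_{ab}\ge1$. ∎

*Proof of Theorem 3(b).* We show that a head which fits and has $\gamma_{L_*}\ge0$ has energy $\Omega(V^{2/(r-2)})$, while $E_L^*=o(V^{2/(r-2)})$. Such a head cannot be $C$-optimal for large $V$.

**Lower bound for surviving heads.** Take $U\in\{0,\dots,L_*-1\}$ with $\mathbb Ee^{i\theta_jU}=0$ for all $j$. Then $p=\Pr(U=0)$ is positive, since otherwise $U-1$ would contradict the minimality of $L_*$. The signed gap at $(U,U+1)$ is always nonnegative, and it is at least $1$ when $U=0$. Averaging gives $y_{ab}c_{ab}\ge p$.

For typical $a\ne b$,

$$|c_{aa}|+|c_{ab}|=c_{aa}-c_{ab}\le|q_a||k_a-k_b|\le12E.$$

Factor the typical submatrix of $(c_{ab})$ by Lemma 4 and normalize. This gives unit vectors $u_a,u'_a\in\mathbb R^r$ with

$$u_a\cdot u'_a\ge\delta^2,\qquad u_a\cdot u'_b\le-\delta^2\quad(a\ne b),\qquad\text{where }\delta^2=\frac p{12rE}\le1.$$

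We count them by a volume argument in the style of Dudley (1974). If $u_a\cdot u'_a>1/2$, then $u'_a$ is more than $1/2$ away from every other $u'_b$. There are at most $5^r$ such types, and we discard them. For each remaining type, the parallelogram

$$\Pi_a=\{\alpha u_a+\alpha'u'_a:\ \alpha,\alpha'\in[1,2]\}$$

has area at least $\sqrt3/2$.

For $a\ne b$, a point of $\Pi_a$ minus a point of $\Pi_b$ has the form $X+Y$. Here $X=\alpha u_a-\tau u_b$ and $Y=\alpha'u'_a-\tau'u'_b$, with all four coefficients in $[1,2]$. Expanding gives $X\cdot Y\ge4\delta^2$, so $|X+Y|^2\ge4X\cdot Y\ge16\delta^2$.

Thicken each $\Pi_a$ by a ball of radius $\delta$ in the orthogonal complement of its plane. The resulting sets are disjoint and lie in the ball of radius $5$. Each has volume $\Omega_r(\delta^{r-2})$. Thus $V/2-5^r=O_r(\delta^{-(r-2)})$, which gives $E=\Omega(V^{2/(r-2)})$.

**A cheaper head.** Since $L<L_*$, convex separation gives a function $g(t)=\operatorname{Re}\sum_j\zeta_je^{i\theta_jt}$ with values in some interval $[1,G]$ for $0\le t<L$.

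Fix an integer $N\ge1$ and put $h=\lceil(V/N)^{1/(r-2)}\rceil$. Label the types by distinct pairs $(x,l)\in\{1,\dots,h\}^{r-2}\times\{1,\dots,N\}$. Set $k_\star=0$, and give query $(x,l)$ and key $(x',l')$ the logit

$$2-4|x-x'|^2+4(l'-l)-\frac{(7G)^{l'-l}}G\,g(t). \tag{7}$$

The first three terms equal $8x\cdot x'$ plus a function of the query plus a function of the key. They therefore form a matrix of rank at most $r$. The last term has rank-one coefficients in each plane. So (7) defines a head.

This head fits, by four cases:

- If $l'=l$ and $x'=x$, the logit is at least $1$.
- If $l'=l$ and $x'\ne x$, it is at most $-2$.
- If $l'<l$, it is at most $-2$.
- If $\Delta=l'-l\ge1$, it is at most $2+4\Delta-7^\Delta\le-1$.

Its coefficients satisfy $\|v_{ab}\|\le4rh^2+C_N$, with $C_N$ independent of $V$. Lemma 4 gives

$$\limsup_{V\to\infty}\frac{E_L^*}{V^{2/(r-2)}}\le4rd\,N^{-2/(r-2)}.$$

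Since $N$ is arbitrary, the limit is $0$.

Finally, take $N=1$ and drop the last term of (7). This head has margin $2$ at every length. ∎

*Proof of Theorem 3(c).* Suppose a head of energy $E$ fits and has nonnegative margin at the stated length. We show that $E_L^*/E\to0$ as $V\to\infty$, uniformly over such heads.

**Freeing two planes.** By A.1 there is a random integer $U$ between $0$ and $\lceil\pi/\theta'\rceil+\lceil\pi/\theta''\rceil$ with $\mathbb Ee^{i\theta'U}=\mathbb Ee^{i\theta''U}=0$. Take it independent of $I$ and $J$, and let $\tilde w$ be the $(U+I,U+J)$-average of the head.

All keys of $\tilde w$, including the sink, vanish in the two planes. Its coefficients satisfy $\|\tilde v_{ab}\|\le\|v_{ab}\|$. Applying Lemma 1 conditionally on $U$ gives

$$\eta\|v_{ab}\|\le y_{ab}F[\tilde v_{ab}](t,n)\le\|v_{ab}\|\qquad(0\le t<n\le L). \tag{8}$$

**Finding a cheap part of the vocabulary.** Put $\delta_V=3(4/V)^{1/d}$, which is at most $1$ for large $V$. At most $(3/\delta_V)^d=V/4$ typical keys have no other typical key within distance $\delta_VR$. By Lemma 3, at least $V/4$ typical types therefore satisfy

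$$\|v_{aa}\|\le6\delta_VE/\eta. \tag{9}$$

Fix $\delta\in(0,1)$ and put $N=\lceil4(3/\delta)^d\rceil$. Cover the ball of radius $R$ by at most $(3/\delta)^d$ balls of radius $\delta R$. One of them contains the keys of a set $\mathcal H$ of at least $V/N$ typical types satisfying (9). For $V\ge2N$, Lemma 3 gives

$$\|v_{ab}\|\le12\delta E/\eta\qquad\text{for all }a,b\in\mathcal H. \tag{10}$$

**Copying it.** We build a head for recall on $\mathcal H\times\{1,\dots,N\}$, which has at least $V$ types. The two freed planes give sinusoids $g',g''$ with values in some interval $[1,G]$ for $0\le t<L$. Put $D=8G/\eta$.

Outside these planes, type $(a,l)$ uses the vectors of $a$ in $\tilde w$. The sink is that of $\tilde w$. Inside the two planes, choose the coordinates so that query $(a,l)$ and key $(b,l')$ have gap

$$F[\tilde v_{ab}](t,n)-\frac{\eta\|v_{aa}\|}{4G}\Big(D^{l'-l}g'(t)+D^{l-l'}g''(t)\Big).$$

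This is possible because each new coefficient is a function of the query times a function of the key. By (8) and $\|v_{ab}\|\ge1$:

- If $b=a$ and $l'=l$, the gap is at least $\eta\|v_{aa}\|/2\ge\eta/2$.
- If $b=a$ and $l'\ne l$, it is at most $\|v_{aa}\|-2\|v_{aa}\|\le-1$.
- If $b\ne a$, it is at most $-\eta$.

So the margin at length $L$ is at least $\eta/2$. By (9) and (10), every coefficient vector has norm at most $(12\delta/\eta+C_N\delta_V)E$, where $C_N$ depends on neither $V$ nor the head. Keep any $V$ of the types and apply Lemma 4:

$$\frac{E_L^*}E\le\frac{2d}\eta\Big(\frac{12\delta}\eta+C_N\delta_V\Big).$$

Choosing first $\delta$ small and then $V$ large makes the right side less than $1/C$. So the original head is not $C$-optimal. ∎
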